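# A Short Proof of the Sample Complexity of Active Multi-Task Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When a representation is pretrained on many source tasks, data can be saved by favoring the tasks that matter for the target. Chen, Du and Jamieson (2022) gave an algorithm that learns which tasks these are, with a sample complexity governed by the approximate sparsity of a relevance vector. We give a short proof of their main theorem for the same algorithm. The original proof controls each coordinate of the estimated relevance vector. We show that its Euclidean error suffices, and we bound that error with one identity. The proof also removes the lower-order term from the target sample complexity and justifies reusing one target sample in every epoch. We obtain the stated bounds on every instance once the desired error is small enough. They also hold uniformly under three side conditions, and we show that none of the three can be dropped.

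## 1 Introduction

Multi-task representation learning uses plentiful data from source tasks to find a few features on which a data-poor target task can be learned. The sources are rarely equally useful, and the learner does not know in advance which ones to favor.

Chen, Du and Jamieson (2022), henceforth CDJ, measure usefulness by a vector $\nu^*\in\mathbb R^M$ that expresses the target as a combination of the $M$ sources. Their algorithm alternates between estimating $\nu^*$ and sampling according to the estimate. Their main theorem replaces the factor $M$ in the cost of uniform sampling by the approximate sparsity of $\nu^*$.

The long part of their proof shows that each coordinate of the estimate $\hat\nu$ is either small or within a constant factor of the truth. It uses closed forms for the fitted predictors, a formula for the pseudoinverse of a sum, three noise terms and six auxiliary lemmas. We have two goals:

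1. To replace that part by a few lines, without changing the sampling rule or the estimators.
2. To prove the whole theorem from textbook facts, with every condition on the parameters explicit.

### 1.1 Our contributions

With $n_m$ samples from task $m$, the risk is controlled by $\sum_m\nu^*(m)^2/n_m$. The algorithm ensures $n_m\ge\beta\max\{\hat\nu(m)^2\epsilon^{-2},\epsilon^{-1}\}$ for certain parameters $\beta$ and $\epsilon$. Since $a^2\le2b^2+2(a-b)^2$,

$$
\frac{\nu^*(m)^2}{n_m}\le\frac{2\epsilon^2}{\beta}+\frac{2\epsilon}{\beta}\big(\hat\nu(m)-\nu^*(m)\big)^2. \tag{1}
$$

After summing over $m$, only $\|\hat\nu-\nu^*\|_2$ remains, so no coordinatewise estimate is needed.

- In Section 3, we prove the two least-squares bounds needed for a fixed allocation of samples.
- In Section 4, we combine them with (1) to prove the main theorem, for every sufficiently large $\beta$. CDJ's statement follows by substituting their $\beta$.
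- In Appendix A, which the proof does not use, we show that their statement is false if read as uniform over all parameter values. This is why the uniform version has side conditions.

### 1.2 Related work

Du et al. (2021) and Tripuraneni et al. (2021) analyze non-adaptive sampling. Our Lemmas 3.2 and 3.3 are versions of bounds of Du et al., which CDJ extended to unequal sample sizes. The weighted Cauchy–Schwarz step (4) is also from CDJ. We prove Lemma 3.2 by the usual argument for reduced-rank regression (Bunea et al., 2011; Giraud, 2011). Chen and Wang (2024) apply that argument with unequal sample sizes.

Later work on active sampling changes the algorithm. Wang et al. (2023) obtain a better leading term from an $\ell_1$ relevance vector, by adding a Lasso analysis to CDJ's risk bound. Chen and Wang (2024) also use the Lasso, for preference data. Chen et al. (2023) use optimal design for continuous task spaces. We know of no other proof of CDJ's theorem for its own algorithm.

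Two further tools are borrowed. The identity in Lemma 4.4 is a form of the decomposition of Wedin (1973) for pseudoinverses. The union bound over histories in Lemma 4.3 is the description-length method of adaptive data analysis (Dwork et al., 2015).

## 2 Preliminaries

**Problem setup.** Tasks $1,\dots,M$ are the sources and task $M+1$ is the target. A sample from task $m$ is a pair $(x,y)\in\mathbb R^d\times\mathbb R$ with
$$y=x^\top B^*w_m^*+z,$$
where $B^*\in\mathbb R^{d\times K}$, $w_m^*\in\mathbb R^K$, and $z\sim\mathcal N(0,\sigma^2)$ is independent of $x$. All samples are independent. The learner holds one target sample of size $n=n_{M+1}$ and may draw $N=N_{\rm total}\ge2M$ source samples.

**Assumption 2.1** (CDJ's benign linear representation). The columns of $B^*$ are orthonormal. In every task, $x$ is $1$-sub-Gaussian, $\mathbb E\,xx^\top=I$, and $\Omega(1)\le\|w_m^*\|\le R$.

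**Notations.** Put $W^*=[w_1^*,\dots,w_M^*]$, $\Theta=B^*W^*$ and $\theta=B^*w_{M+1}^*$. For estimates $\hat B,\hat W,\hat w$, put $\hat\Theta=\hat B\hat W$, $\hat\theta=\hat B\hat w$ and $\Delta=\hat\Theta-\Theta$, with columns $\Delta_m$. The excess risk on the target is
$$\mathrm{ER}(\hat B,\hat w)=\|\hat\theta-\theta\|^2.$$
The inputs, labels and noise are $X_m,Y_m,Z_m$ for source $m$, and $X,Y,Z$ for the target. We write $\|\cdot\|$ for the Euclidean or operator norm and $^+$ for the pseudoinverse.

Constants $c,C,C_1$ depend only on the constants in the $\Omega(1)$ assumptions. The notation $\tilde O$ hides logarithmic factors in $K,M,d,N,1/\varepsilon$, and also in $1/\delta$ for terms that do not display $\delta$. We take $\varepsilon\in(0,1]$ and $\delta\in(0,1)$.

**Other data assumptions.** As in CDJ, $M\ge K$, $\sigma\ge\Omega(1)$, and the learner knows a number $\underline\sigma$ with $0<\underline\sigma\le\sigma_{\min}(W^*)$.

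**Standard facts.** We use the following, for $t\ge0$.

- **(F1)** Fix a subspace $U$ of dimension at most $r$, where $r\ge1$. Let $X$ have $n\ge C(r+t)$ independent isotropic $1$-sub-Gaussian rows. With probability at least $1-e^{-t}$, we have $\frac n2\|u\|^2\le\|Xu\|^2\le2n\|u\|^2$ for all $u\in U$ (Vershynin, 2012, Theorem 5.39).
- **(F2)** If $f$ is $L$-Lipschitz and $Z\sim\mathcal N(0,\sigma^2I)$, then $f(Z)\le\mathbb Ef(Z)+L\sigma\sqrt{2t}$ with probability at least $1-e^{-t}$ (Boucheron et al., 2013, Theorem 5.6).
- **(F3)** Given $h$ inequalities $a_j^\top w\le b_j$, the set of satisfied inequalities takes at most $(h+1)^K$ values as $w$ ranges over $\mathbb R^K$. This is the cell count for hyperplane arrangements, applied after increasing the $b_j$ slightly (Matoušek, 2002, Section 6.1).

## 3 Task Relevance $\nu^*$ and Sampling with a Fixed Allocation

**Definition 3.1** (CDJ). The relevance vector $\nu^*$ is the minimum-norm solution of $W^*\nu=w_{M+1}^*$. Its approximate sparsity is
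$$
s^*=\min_{\gamma\in[0,1]}\ (1-\gamma)|S_\gamma|+\gamma M,\qquad S_\gamma=\{m:\nu^*(m)^2>\gamma\|\nu^*\|^2/N\}.
$$

Let $S=S_\gamma$ for a minimizing $\gamma$. Since $s^*=|S|+\gamma(M-|S|)$,
$$
|S|\le s^*\le M,\qquad\sum_{m\notin S}\nu^*(m)^2\le\frac{s^*\|\nu^*\|^2}{N}. \tag{2}
$$
Also $s^*\ge1$, because if $S$ is empty the last inequality gives $s^*\ge N$.

Given $n_m$ samples from each source $m$, the estimators are
$$
(\hat B,\hat W)\in\arg\min_{B,W}\sum_{m=1}^M\|X_mBw_m-Y_m\|^2,\qquad\hat w\in\arg\min_w\|X\hat Bw-Y\|^2. \tag{3}
$$
The pair $(\hat B,\hat W)$ is selected by any fixed rule that sees only these source samples. A minimizer exists when all the $X_m$ are injective, as they are on the events below.

**Lemma 3.2** (Source error). Fix sample sizes $n_m\ge C(d+\log M+t)$. With probability at least $1-2e^{-t}$,
$$\sum_mn_m\|\Delta_m\|^2\le C\sigma^2\big(K(M+d)+t\big).$$

*Proof.* With probability at least $1-e^{-t}$, every $X_m$ satisfies (F1) on $\mathbb R^d$. Condition on such inputs. Let $E$ and $G$ be the $d\times M$ matrices with columns $\sqrt{n_m}\,\Delta_m$ and $X_m^\top Z_m/\sqrt{n_m}$, and set
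$$F=\sup\{\langle G,H\rangle:\operatorname{rank}H\le2K,\ \|H\|_F\le1\}\le\sqrt{2K}\,\|G\|.$$
The matrix $E$ has rank at most $2K$, and $\hat\Theta$ fits the data at least as well as $\Theta$. Hence
$$\tfrac12\|E\|_F^2\le\sum_m\|X_m\Delta_m\|^2\le2\langle G,E\rangle\le2F\,\|E\|_F,$$
so $\|E\|_F\le4F$.

For unit vectors $a,b$, the variable $a^\top Gb$ is a centered Gaussian of variance at most $2\sigma^2$. The norm $\|G\|$ is at most twice the maximum of these variables over $\frac14$-nets of the two spheres, which gives at most $9^{d+M}$ pairs. Thus $\mathbb E\|G\|\le C\sigma\sqrt{d+M}$. Since $F$ is $\sqrt2$-Lipschitz in the noise, (F2) finishes the proof. ∎

**Lemma 3.3** (Target error). Fix $\hat B$ and let $n\ge C(K+t)$. With probability at least $1-2e^{-t}$, every $v\in\operatorname{range}(\hat B)$ satisfies
$$\|\hat\theta-\theta\|\le2\|v-\theta\|+C\sigma\sqrt{(K+t)/n}.$$

*Proof.* Let $\Pi$ be the orthogonal projection onto $\operatorname{range}(X\hat B)$. Then $X\hat\theta=\Pi(X\theta+Z)$ and $\Pi Xv=Xv$, so
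$$X(\hat\theta-\theta)=(I-\Pi)X(v-\theta)+\Pi Z.$$
By (F2), conditionally on $X$, we have $\|\Pi Z\|\le\sigma(\sqrt K+\sqrt{2t})$. Take norms and apply (F1) to $\operatorname{range}(\hat B)+\mathbb R\theta$. ∎

We always take $v=\hat\Theta\nu^*$, so that $v-\theta=\Delta\nu^*$. By Cauchy–Schwarz,
$$
\|\Delta\nu^*\|^2\le\Big(\sum_mn_m\|\Delta_m\|^2\Big)\sum_m\frac{\nu^*(m)^2}{n_m}. \tag{4}
$$
If $\nu^*$ were known, we could take $n_m\ge N\nu^*(m)^2/(2\|\nu^*\|^2)$, and (2) would bound the last sum by $3s^*\|\nu^*\|^2/N$. The active algorithm aims to match this.

## 4 Main Algorithm and Theory

The algorithm is CDJ's, with the rounding and the budget made explicit.

> **Algorithm 1** (Active Task Relevance Sampling). Set $\hat\nu_1=(1/M,\dots,1/M)$ and $\epsilon_i=2^{-i}$. For $i=1,2,\dots$:
>
> 1. Set $n_m^i=\lceil\beta\max\{\hat\nu_i(m)^2\epsilon_i^{-2},\ \epsilon_i^{-1}\}\rceil$ for each $m\in[M]$.
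> 2. If epochs $1,\dots,i$ together request more than $N$ samples, return the previous epoch's $(\hat B,\hat w)$.
> 3. Draw $n_m^i$ fresh samples from each source $m$. Compute $\hat B_i,\hat W_i,\hat w_i$ by (3).
> 4. Set $\hat\nu_{i+1}=\hat W_i^+\hat w_i$, which is the minimum-norm solution of $\hat W_i\nu=\hat w_i$ when a solution exists.

### 4.1 Theoretical results under linear representation

Let $\Gamma=\lceil\log_2N\rceil$ and
$$D=K(M+d)+\log(\Gamma/\delta),\qquad k=K\Gamma\log(3MN)+\log(1/\delta)=\tilde O(K).$$

**Theorem 4.1.** In the setting of Section 2, suppose that
$$
\beta\ge C\Big(d+\log\frac{M\Gamma}{\delta}+\frac{\sigma^2D\,(1+\|\nu^*\|^2)}{\underline\sigma^2}\Big), \tag{5}
$$
$$
N\ge C\Big(\frac{\sigma^2Ds^*\|\nu^*\|^2}{\varepsilon^2}+\frac{\sigma M\sqrt{\beta Ds^*}}{\varepsilon}\Big),\qquad n\ge\frac{C\sigma^2k}{\varepsilon^2}. \tag{6}
$$
Then the following hold with probability at least $1-\delta$. If Algorithm 1 completes at least two epochs, its output satisfies $\mathrm{ER}\le\varepsilon^2$. If $\varepsilon^2\le\sigma^2Ds^*/\beta$, it does complete at least two epochs.

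The learner can ensure (5), because $\|\nu^*\|\le R/\underline\sigma$. CDJ's choice, reading their $\log(1/N)$ as $\log N$, is
$$
\beta=\frac{3000K^2R^2}{\underline\sigma^6}\Big(KM+Kd\log\frac{N}{\varepsilon M}+\log\frac{10M\log N}{\delta}\Big). \tag{7}
$$

**Corollary 4.2** (The main theorem of CDJ). Take $\beta$ as in (7) and let $\square=MK^2dR\sqrt{s^*}/\underline\sigma^3$. Suppose
$$
N\ge\tilde O\Big(\big(K(M+d)+\log\tfrac1\delta\big)\sigma^2s^*\|\nu^*\|^2\varepsilon^{-2}+\square\,\sigma\varepsilon^{-1}\Big),\qquad n\ge\tilde O(\sigma^2K\varepsilon^{-2}).
$$
Then $\mathrm{ER}\le\varepsilon^2$ with probability at least $1-\delta$, in each of the following cases:

- **(a)** for every instance, every $\underline\sigma$ and every $\delta$, once $\varepsilon$ is small enough;
- **(b)** for all parameters with $\sigma\underline\sigma\le c$, $M=O(d)$ and $\varepsilon^2\le\sigma^2Ds^*/\beta$.

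**Discussion.** CDJ require a further $\tilde O(\Diamond\sqrt{s^*}\sigma\varepsilon^{-1})$ target samples, where $\Diamond=\min\{\sqrt R/(\underline\sigma^2K),\sqrt{K(M+d)+\log(1/\delta)}\}$. These are not needed here.

Each condition in (b) has an unstated counterpart in their proof.

- Their Lemmas E.2 and E.3 absorb $\sigma^2$ into constants, and their Lemma E.6 needs $\sigma\underline\sigma^2=O(KR)$. Our condition $\sigma\underline\sigma\le c$ excludes no instance, since $\underline\sigma$ is an input that can be lowered.
- Their final calculation replaces $K(M+d)$ by $Kd$. For arbitrary $M$, our proof gives (b) with $M+d$ in place of $d$ in $\square$.
- They set the last $\epsilon_i^2$ equal to $\beta\varepsilon^2/(\sigma^2Ds^*)$, up to logarithms, which presupposes that this is at most $1$. We use this condition only to ensure that two epochs are run.

Appendix A shows that the stated bounds fail if any one of these conditions is deleted. Theorem 4.1 itself places no upper limit on $\sigma$, $\underline\sigma$ or $M/d$.

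### 4.2 Proof

Put $A=C_1\sigma^2D$ and $\tau^2=C_1\sigma^2k/n$, where $C_1\ge1$ is large enough for the next lemma. We take $C$ in (5) and (6) large compared with $C_1$. In particular, $\beta\ge1$ and
$$
\beta\underline\sigma^2\ge49A(1+\|\nu^*\|^2),\qquad\tau^2\le\varepsilon^2/240. \tag{8}
$$
The four lemmas below do not use the lower bound on $N$ in (6).

**Step 1: The estimate $\hat\nu_i$ is close to $\nu^*$ in Euclidean norm.**

We first extend Section 3 to all epochs. This needs an argument because $\hat B_i$ depends on the target sample through the allocation. CDJ use concentration of the target covariance over all representations at once, which is impossible when $n<d$. We count the possible representations instead.

**Lemma 4.3** (Good event). With probability at least $1-\delta$, every completed epoch $i$ satisfies
$$
\sum_mn_m^i\|\Delta_m^i\|^2\le A,\qquad\|\hat\theta_i-\theta\|\le2\|\Delta^i\nu^*\|+\tau. \tag{9}
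$$

*Proof.* Epoch $i$ draws at least $2^i$ samples, so at most $\Gamma$ epochs are completed. Given the target sample and the earlier epochs, the allocation $n^i=(n_m^i)_m$ is fixed. By Lemma 3.2 with $t=\log(4\Gamma/\delta)$, the first inequality fails in some epoch with probability at most $\delta/2$.

For the second, draw $N$ samples for each source and each epoch in advance, and condition on them. Then $n^i$ determines $(\hat B_i,\hat W_i)$. Given $n^i$, the next allocation depends only on $w=\hat w_i\in\mathbb R^K$. For $m\in[M]$ and $j\in[N]$, the condition $n_m^{i+1}\le j$ is either impossible or equivalent to
$$|(\hat W_i^+w)(m)|\le\epsilon_{i+1}\sqrt{j/\beta}.$$
These are $2MN$ linear inequalities in $w$. By (F3), each allocation has at most $(3MN)^K$ possible successors in $[N]^M$.

Since $n^1$ is fixed, every $\hat B_i$ belongs to a list of at most $L=(3MN)^{K\Gamma}$ matrices that does not depend on the target sample. Apply Lemma 3.3 to each of them with $t=\log(4L/\delta)$. The total failure probability is at most $\delta/2$, and $v=\hat\Theta_i\nu^*$ gives the claim. ∎

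From now on we work on this event, and the argument is deterministic.

**Lemma 4.4** (Closeness of $\hat\nu_i$ and $\nu^*$). If epoch $i$ is completed, then
$$\|\hat\nu_{i+1}-\nu^*\|^2\le4\epsilon_{i+1}+\beta\tau^2/A.$$

*Proof.* We omit the index $i$ on the estimates. Since $n_m^i\ge\beta/\epsilon_i$, (8) and (9) give
$$\|\Delta\|^2\le\frac{A\epsilon_i}{\beta}\le\frac{\epsilon_i\,\underline\sigma^2}{49(1+\|\nu^*\|^2)}.$$
So the $K$-th singular value of $\hat\Theta$ is at least $\underline\sigma-\|\Delta\|\ge\underline\sigma/2$. Therefore $\hat B$ and $\hat W$ have rank $K$, $\hat\nu_{i+1}=\hat\Theta^+\hat\theta$, and $\|\hat\Theta^+\|\le2/\underline\sigma$.

As a minimum-norm solution, $\nu^*$ equals $\Theta^\top u$ for some $u$ with $\|u\|\le\|\nu^*\|/\underline\sigma$. The orthogonal projection $Q=I-\hat\Theta^+\hat\Theta$ satisfies $Q\hat\Theta^\top=0$, so $Q\nu^*=-Q\Delta^\top u$. Hence
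$$
\hat\nu_{i+1}-\nu^*=\hat\Theta^+(\hat\theta-\hat\Theta\nu^*)-Q\nu^*=\hat\Theta^+(\hat\theta-\theta-\Delta\nu^*)+Q\Delta^\top u.
$$
By (9), the norm of the right side is at most
$$\frac{7\|\Delta\|\|\nu^*\|+2\tau}{\underline\sigma}\le\sqrt{\epsilon_i}+\frac{2\tau}{\underline\sigma}.$$
Square this and use $8/\underline\sigma^2\le\beta/A$. ∎

**Step 2: Accuracy and sample complexity.**

**Lemma 4.5** (Accuracy). If epoch $i\ge2$ is completed, then
$$\|\hat\theta_i-\theta\|^2\le\frac{80As^*\epsilon_i^2}{\beta}+\frac{8As^*\|\nu^*\|^2}{N}+6\tau^2.$$

*Proof.* Use (1) for $m\in S$ and $n_m^i\ge1$ for $m\notin S$. By (2) and Lemma 4.4,
$$
\begin{aligned}
\sum_m\frac{\nu^*(m)^2}{n_m^i}&\le\frac{2s^*\epsilon_i^2}{\beta}+\frac{2\epsilon_i}{\beta}\Big(4\epsilon_i+\frac{\beta\tau^2}{A}\Big)+\frac{s^*\|\nu^*\|^2}{N}\\
&\le\frac{10s^*\epsilon_i^2}{\beta}+\frac{\tau^2}{2A}+\frac{s^*\|\nu^*\|^2}{N}.
\end{aligned}
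$$
By (4) and (9), $\|\hat\theta_i-\theta\|^2$ is at most $8A$ times this sum, plus $2\tau^2$. ∎

**Lemma 4.6** (Sample complexity). If the algorithm completes exactly $T\ge0$ epochs, then
$$N<11\beta\big(\|\nu^*\|^2+\beta\tau^2/A\big)\epsilon_T^{-2}+40M\beta\epsilon_T^{-1}.$$

*Proof.* Let $V=\|\nu^*\|^2+\beta\tau^2/A$. For $i\le T+1$ we have $\|\hat\nu_i\|^2\le2V+8\epsilon_i$. This follows from Lemma 4.4 when $i\ge2$, and from $\|\hat\nu_1\|\le1$ when $i=1$. Hence
$$\sum_mn_m^i\le\beta\|\hat\nu_i\|^2\epsilon_i^{-2}+2M\beta\epsilon_i^{-1}\le2\beta V\epsilon_i^{-2}+10M\beta\epsilon_i^{-1}.$$
Sum over $i\le T+1$. The total exceeds $N$ because epoch $T+1$ was not run. ∎

*Proof of Theorem 4.1.* Define $\eta>0$ by $\eta^2=\beta\varepsilon^2/(240As^*)$. Condition (6) gives
$$N\ge11\beta\|\nu^*\|^2\eta^{-2}+51M\beta\eta^{-1}. \tag{10}$$
By (8), $\beta\tau^2/A\le s^*\eta^2\le M\eta^2$. If $\epsilon_T>\eta$, Lemma 4.6 would give $N<11\beta\|\nu^*\|^2\epsilon_T^{-2}+51M\beta\epsilon_T^{-1}$, contradicting (10). So $\epsilon_T\le\eta$.

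If $T\ge2$, this bound, (10) and (8) make each of the three terms in Lemma 4.5 at most $\varepsilon^2/3$. If $\varepsilon^2\le\sigma^2Ds^*/\beta$, then $\eta<1/4$, so indeed $T\ge2$. ∎

*Proof of Corollary 4.2.* Write (7) as $\beta=\Lambda K^2R^2D/\underline\sigma^6$, where $1\le\Lambda=O(\log(N/\varepsilon))$. The second term in the bound on $N$ in (6) becomes
$$\sqrt\Lambda\,MKDR\sqrt{s^*}\,\underline\sigma^{-3}\,\sigma\varepsilon^{-1}.$$

In case (b), this term is $\tilde O(\square\,\sigma\varepsilon^{-1})$. Since $\|\nu^*\|\le R/\underline\sigma$ and $R,\sigma\ge\Omega(1)$, the right side of (5) is $O(c^2R^2D/\underline\sigma^6)$, which is at most $\beta$ for small $c$. So Theorem 4.1 applies.

In case (a), fix the instance, $\underline\sigma$ and $\delta$, and let $\varepsilon\to0$. Then $N=\Omega(\varepsilon^{-2})$, so $\beta=\Theta(\log N)$ while $D=O(\log\log N)$. Thus (5) eventually holds. The displayed term is $O(\sqrt N\log N)=o(N)$, so (6) holds too. Finally, $T\le1$ would give $N=O(\log^2N)$ by Lemma 4.6, which is eventually false. ∎

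## 5 Conclusion and future work

The guarantee for active task relevance sampling follows from two least-squares bounds, a count of possible allocations, one perturbation identity and inequality (1). The proof uses the source estimator only through its rank and the bound of Lemma 3.2, so it applies to any estimator with those two properties. One remaining question is whether the $\varepsilon^{-1}$ term in (6) is sharp for this algorithm. Another is whether the logarithmic cost of reusing the target sample can be removed.

## A The side conditions cannot be dropped

Each example violates one condition of Corollary 4.2(b) and satisfies the other two. Inputs are standard Gaussian and $\delta=0.1$. The sizes $N$ and $n$ meet CDJ's stated bounds, including the $\Diamond$ term, with any fixed polylogarithmic factors. In Examples 2–4, $d\to\infty$.

**Example 1: Large $\varepsilon$.** Fix $\varepsilon$ and an instance with $M\le d$, and let the input $\underline\sigma$ tend to $0$. The stated budget is $\tilde O(\underline\sigma^{-3})$, while the first epoch costs $\Omega(\underline\sigma^{-6})$. The algorithm produces no estimate.

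**Example 2: Large $\underline\sigma$.** Take $K=M=\sigma=1$, $w_1^*=R=\underline\sigma=d$, $w_2^*=1$ and $\varepsilon=1/2$. The stated bounds allow $N+n=\tilde O(1)$. Let $B^*$ be uniform on the unit sphere. Its component orthogonal to all the inputs has norm above $1/2$ with probability $1-o(1)$. Reversing the sign of that component leaves the data unchanged. So every algorithm fails with probability at least $1/2-o(1)$.

**A family for Examples 3 and 4.** Let $K=2$ and $p=d-2$, and let $\xi$ be uniform on $\{0\}^2\times\{\pm p^{-1/2}\}^p$. Set
$$u=\sqrt{1-4\varepsilon^2}\,e_2+2\varepsilon\xi,\qquad B^*=[e_1,u].$$
For one source $J$, let $w_J^*=w_{M+1}^*=(1,1)$. Let $w_m^*=(1,0)$ for all other sources. Then $\nu^*=e_J$, $s^*=1$, $R=\sqrt2$ and $\sigma_{\min}(W^*)\ge1/2$.

Only task $J$ and the target depend on $\xi$. Any $q$ samples from them have mutual information at most $2q\varepsilon^2/\sigma^2$ with $\xi$. By Hoeffding's inequality, a fixed ball of radius $\varepsilon$ contains $\theta$ with probability at most $e^{-p/8}$. Fano's inequality therefore shows that any estimator based on these samples satisfies
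$$
\Pr(\mathrm{ER}\le\varepsilon^2)\le\frac{8\,(2q\varepsilon^2/\sigma^2+\log2)}{p}. \tag{11}
$$

**Example 3: Large $M$.** Take $M=d^2$, $\sigma=1$, $\varepsilon=1/d$, and $\underline\sigma$ a small constant. The stated bounds allow $N=\tilde O(d^4)$ and $n=\tilde O(d^2)$, and (7) gives $\beta=\tilde\Theta(d^2)$. Since $M\beta2^T\le N$ if any epoch is completed, $2^T=\tilde O(1)$.

On the good event, Lemma 4.4 gives $\|\hat\nu_i\|=\tilde O(1)$, so task $J$ receives $\tilde O(d^2)$ samples. By (11), Algorithm 1 succeeds with probability at most $0.1+o(1)$.

**Example 4: Large $\sigma$.** Take $M=\sigma=d$ and $\varepsilon=\underline\sigma=1/2$, so that $u=\xi$. The stated bounds allow $N=\tilde O(d^3)$ and $n=\tilde O(d^2)$. Run any algorithm with $u$ replaced by $0$, which makes all tasks identical. By Markov's inequality, some source receives more than $10N/M$ samples with probability at most $0.1$. Choose it as $J$, and let $q=n+\lfloor10N/M\rfloor=\tilde O(d^2)$.

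Compare the law of $q$ samples under a random $u$ with their law under $u=0$. Let $\rho$ be the inner product of two independent copies of $\xi$. A Gaussian integral gives
$$
1+\chi^2=\mathbb E\Big[\big((1-\rho\sigma^{-2})^2-\sigma^{-4}\big)^{-q/2}\Big]\le\exp\Big(\frac{q^2}{2\sigma^4p}+\frac{Cq}{\sigma^4}\Big)=1+o(1).
$$
The two laws are thus within $o(1)$ in total variation. So under a random $u$, task $J$ still receives at most $10N/M$ samples with probability at least $0.9-o(1)$. By (11), the algorithm succeeds with probability at most $0.1+o(1)$.
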